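# Honest inference for finite-state, inhomogeneous Markov processes from one or two sample paths

Claude

*Autonomous unpublished manuscript*

The accuracy of a smoother applied to an inhomogeneous Markov chain depends on how quickly the chain forgets its past. Since every step may have its own transition matrix, this rate is usually assumed. We show that it can be bounded from data. Given two independent paths on a known set of $q$ states, observed at the same $n$ times, we construct an upper confidence bound for the mixing time that is valid for every Markov chain and every $n$. If the state probabilities are bounded away from zero and vary slowly, the bound exceeds the truth by a factor $O(\log n)$, and this order cannot be improved in general. From one path of a continuous-time process whose jumps are confined to a given connected graph, the same is possible if and only if the graph is a line, as it is for binary data. When $q\geqslant3$, all jumps are allowed and the state probabilities move arbitrarily in a compact subset of the open simplex, we determine exactly how many paths are needed; the number can be as large as $q$. The bound yields confidence intervals for smoothed state probabilities with finite-sample coverage over the whole model. Under the conditions of Hall and Bura (2004), with non-degenerate variance, they are asymptotically as short as normal intervals based on the true variance.

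*Keywords:* binary time series; confidence interval; contraction coefficient; local linear methods; mixing time; self-normalization; state probability

## 1. Introduction

A record of the presence or absence of a species over geological time can be modelled by a Markov process whose jump rates change with the epoch. Hall and Bura (2004) estimated the state probabilities of such a process by local linear smoothing, and proved consistency under smoothness and exponential mixing conditions. They also identified a difficulty. In the absence of a structural model, the variability of the estimators is hard to describe theoretically. Their confidence bands came from a bootstrap, given without supporting theory, that treats the process as homogeneous on blocks chosen by inspection.

The difficulty is serious. Suppose a species is present through most of an epoch. Presence may have been probable then, or the process may have had a long memory and entered that state by chance. An inhomogeneous chain observed $n$ times has of order $n$ free parameters, so no individual transition matrix can be estimated from a few paths. It might seem that only an assumption could distinguish the two explanations.

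We show that the Markov property alone permits valid inference, and we determine how much replication is needed for that inference to be informative. Call a confidence statement *honest* if it has its nominal coverage, at the given sample size, for every chain in the model. The table gives the number of independent paths needed for an honest bound on the mixing time that is within a factor $O(\log n)$ of the truth. The last two rows have $q\geqslant3$.

| Jumps allowed in continuous time | True state probabilities, bounded away from zero | Paths needed |
|---|---|---|
| Between neighbours on a line, including $q=2$ | Arbitrary | 1 |
| Along any other connected graph | Slowly varying | 2 |
| Between all pairs of states | Arbitrary in a compact set $\mathcal K$ | $d(\mathcal K)$ |

Here $d(\mathcal K)$ is the least degree of a polynomial that is positive on $\mathcal K$ and non-positive on the boundary of the probability simplex. The middle column affects only the sharpness of the bound, and the procedure does not need to know it.

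Section 2 describes the methods, and Section 3 returns to the fossil data. Section 4 states the theorems. Besides the results in the table, they give honest intervals of the usual asymptotic length for smoothed state probabilities. From two paths they also give honest bounds on the average squared error, including bias, of any estimator of state or dual-state probabilities computed from the first path. Proofs are in Section 5.

The closest earlier work concerns fully empirical confidence intervals for the mixing time of a *homogeneous* chain; see Hsu *et al.* (2019), Wolfer and Kontorovich (2019) and, for contraction coefficients, Wolfer (2024). These methods estimate a transition matrix that is used repeatedly. The data-dependent inequalities of Jerison (2026) and Banerjee and Alquier (2026) rely on regenerative structure. For inhomogeneous chains, Paulin's (2015) inequalities require a bound on the mixing time, and Truquet's (2019) limit theory assumes smoothness and contraction. We know of no earlier confidence bound for the mixing time of an unrestricted inhomogeneous chain. Comparing replicate paths is a familiar diagnostic (Gelman and Rubin 1992). Our negative results are in the tradition of Bahadur and Savage (1956), and use non-communicating families of trajectories like those in the decomposition–separation theorem (Sonin 2008).

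## 2. Methods for inference

### 2.1. Model, and a bound for the mixing time

We observe $m$ independent copies $X^1,\dots,X^m$ of a Markov process with states $0,\dots,q-1$, at common times $T_1<\dots<T_n$, where $q,n\geqslant2$. The times are independent of the paths, and we condition on them. Put $X_k=X(T_k)$, and write $P_{kl}$ for the transition matrix from index $k$ to index $l$. Let $p(k)$ be the vector of state probabilities $p_i(k)=P(X_k=i)$. It lies in the probability simplex $\Delta$, whose boundary $\partial\Delta$ consists of the vectors with a zero component. The Euclidean norm is denoted by $\|\cdot\|$.

Let $\mathcal M$ be the class of all Markov chains $(X_1,\dots,X_n)$ on these states. For a connected undirected graph $G$ on the states, let $\mathcal M(G)$ be the subclass obtained by observing a continuous-time process whose jump rates are bounded measurable functions of time, and vanish off the edges of $G$. The bound on the rates is arbitrary and unknown. We call $G$ a *line* if, after relabelling, its edges join $i$ to $i+1$ for $0\leqslant i\leqslant q-2$. The model for our procedures is

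$$
\mathcal M_1=\mathcal M(\text{line}),\qquad \mathcal M_m=\mathcal M\quad(m\geqslant2).
$$

For $q=2$, the class $\mathcal M_1$ allows both jump rates to be any bounded measurable functions.

Dobrushin's (1956) coefficient $\kappa(k,l)$ is the largest total variation distance between two rows of $P_{kl}$. The mixing time is

$$
\tau=\min\{r\geqslant1:\ \kappa(k,k+r)\leqslant\tfrac12\text{ for all }1\leqslant k\leqslant n-r\}.
$$

Thus $\tau\leqslant n$, and a bound equal to $n$ says nothing.

Given positive integers $k,r,J$ with $k+rJ\leqslant n$, put $k_j=k+jr$. We define a statistic $D(k,r,J)$ that measures the evidence for loss of memory between $k_0$ and $k_J$.

If $m=1$, let $D$ be the number of $j\in\{1,\dots,J\}$ for which both $0$ and $q-1$ occur among $X_{k_{j-1}},\dots,X_{k_j}$.

If $m\geqslant2$, let $A_j$ indicate that all the paths occupy the same state at index $k_{j-1}$, and put $Y_j=(X^1_{k_j},\dots,X^m_{k_j})$. Form the vector $N$ of counts

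$$
N(y)=\sum_{j=1}^J A_j\,I(Y_j=y),\qquad y\in\{0,\dots,q-1\}^m.
$$

Let $\mathcal C$ be the convex cone generated by the product distributions $p^{\otimes m}$ with $p\in\partial\Delta$, and let $D$ be the Euclidean distance from $N$ to $\mathcal C$.

The idea is that a chain which retains its memory must, at most steps, almost exclude some destination. The excluded state can change from step to step, so a single path need not reveal it. However, two paths leaving a common state then coincide more often than their marginal frequencies would suggest.

Put $L=\log(4n^3)$. Our bound is

$$
\hat\tau=\min\big\{rJ\leqslant n:\ D(k,r,J)>2(JL)^{1/2}+6mL\ \text{ for all }1\leqslant k\leqslant n-rJ\big\},\tag{2.1}
$$

the condition being vacuous when $rJ=n$. There is no tuning parameter.

### 2.2. Intervals for smoothed state probabilities

Fix a state $i$ and real weights $w_1,\dots,w_n$ that vanish outside a set of $\nu$ consecutive indices. Local linear weights are the main example. Put $\omega=\max|w_k|>0$ and

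$$
S_a=\sum_k w_kI(X^a_k=i),\qquad \bar S=\frac1m\sum_{a=1}^mS_a,\qquad \theta=\sum_kw_kp_i(k),\qquad\sigma^2=\operatorname{var}S_1.
$$

The target $\theta$ is the smoothed state probability.

To estimate $\sigma^2$ we use differences of block sums, in the manner of Wu and Zhao (2007). Starting at the first of the $\nu$ indices, form consecutive blocks of length $R$. Let $B_j$ be the contribution of the $j$th block to $S_1$, with weights beyond $n$ taken as zero. Define

$$
Q_R=\sum_{j\geqslant1}(B_{2j-1}-B_{2j})^2,\qquad e_R(t)=\omega^2\{4\nu t^2/R+9R(\nu tL)^{1/2}\},
$$

$$
\hat\sigma^2=\min_{1\leqslant R\leqslant n}\{Q_R+e_R(\hat\tau)\}.
$$

Let $Z$ be standard normal, and define $z_\alpha$ by $P(|Z|>z_\alpha)=\alpha$. Given $0<\alpha<1$, put $\alpha'=\alpha-\alpha/L-2/n$. The interval is $[\bar S-H,\bar S+H]$, where

$$
H=z_{\alpha'}m^{-1/2}\hat\sigma+9\omega\{(\nu+\hat\tau)\hat\tau^2L/\alpha\}^{1/3}.\tag{2.2}
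$$

If $\alpha'\leqslant0$, take $H=\infty$.

### 2.3. Second-order inference, and assessment of bias

With two paths we can also assess estimators of the unsmoothed probabilities $p_{ij}(k,l)=P(X_k=i,X_l=j)$. Let $\hat p_{ij}(k,l)\in[0,1]$ be computed from $X^1$ by any method, for instance by fitting a Markov process intended for simulation. Its average squared error at lag $r$ is

$$
\mathcal E_{ij}(r)=\frac1n\sum_{k=1}^{n-r}\{\hat p_{ij}(k,k+r)-p_{ij}(k,k+r)\}^2.
$$

The case $r=0$, $i=j$ concerns state probabilities. Write $\hat p_k=\hat p_{ij}(k,k+r)$ and $I^a_k=I(X^a_k=i,X^a_{k+r}=j)$. Following the sample-splitting idea of Robins and van der Vaart (2006), we estimate the error by

$$
\hat{\mathcal E}_{ij}(r)=\frac1n\sum_{k=1}^{n-r}\big(I^1_kI^2_k-2\hat p_kI^2_k+\hat p_k^2\big).
$$

### 2.4. Assessment of variability from runs

In the model $\mathcal M_1$ there are simpler methods that bypass $\hat\tau$. Let $F$ be any statistic satisfying

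$$
|F(x)-F(y)|\leqslant\sum_kc_kI(x_k\neq y_k),\tag{2.3}
$$

where the constants $c_k\geqslant0$ are not all zero. Put

$$
V=\sum_{k,l}c_kc_l\,I\{X_{k\wedge l},\dots,X_{k\vee l}\text{ do not include both }0\text{ and }q-1\}.
$$

For binary data, $V$ is the sum, over the observed runs, of the squared total of the $c_k$ in the run. We shall show that $F\pm\{2V\log(2/\alpha)\}^{1/2}$ is an honest interval for $\mathrm EF$.

For binary data and fixed $\lambda>0$, let $\Gamma_i$ be the product of $1+\lambda\times(\text{run length})$ over the runs of state $i$. Then $\lambda^{-1}\log(\alpha\Gamma_i)$ is an honest lower confidence bound for $\sum_kp_i(k)$, at level $1-\alpha$.

## 3. Numerical example

Table 1 of Hall and Bura (2004) records the presence or absence of a bryozoan species at 83 times. Its run lengths have the following frequencies.

| Run length | 1 | 2 | 3 | 4 | 12 | 13 |
|---|---|---|---|---|---|---|
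| Presence | 9 | 4 | 3 | 1 | 1 | 0 |
| Absence | 10 | 6 | 2 | 0 | 0 | 1 |

Consider the average probability of presence over the 83 times, estimated by $42/83$. The constants in (2.1) are conservative, and for so short a record $\hat\tau=n$. The 90% interval based on $V=433/83^2$ is also uninformative.

The product bound does better. Take $\alpha=0.05$ on each side and $\lambda=(2\log 20/83)^{1/2}=0.269$, a value that depends only on $n$ and the level. Then $\log\Gamma_1=7.81$ and $\log\Gamma_0=7.65$. Rounded outwards, the 90% interval is $[0.21,0.80]$. Treating the observations as independent and identically distributed would give $[0.42,0.60]$. The wider interval is valid however the rates of appearance and disappearance changed over the period.

## 4. Theoretical properties

### 4.1. Regularity conditions

The conditions here are used only to show that the bounds are sharp and the intervals short. Coverage does not depend on them. In asymptotic statements $q$, $m$ and $\alpha$ are fixed, while the chain and the weights may change with $n$.

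For $0<\epsilon\leqslant1/q$, put $\Delta_\epsilon=\{p\in\Delta:\min_ip_i\geqslant\epsilon\}$. For a non-empty compact set $\mathcal K\subset\Delta\setminus\partial\Delta$, let

$$
d(\mathcal K)=\min\{\deg f:\ f\text{ is a polynomial},\ f>0\text{ on }\mathcal K,\ f\leqslant0\text{ on }\partial\Delta\}.
$$

No affine function qualifies, whereas $\prod_ip_i$ does. Hence $2\leqslant d(\mathcal K)\leqslant q$.

**Assumption 4.1.** *There are constants $\epsilon,\gamma>0$ and a sequence $\mu=\mu_n\geqslant1$ such that, for all large $n$:*

*(i) $\tau=O(\mu\log n)$, and $p(k)\in\Delta_\epsilon$ for every $k$;*

*(ii) $\nu\geqslant\mu n^{3\gamma}$ and $\omega=O(1/\nu)$;*

*(iii) $\|p(k)-p(l)\|+\nu|w_k-w_l|=O(n^{-\gamma})$, uniformly in $|k-l|\leqslant\mu n^\gamma$.*

The Appendix derives this assumption from the conditions of Hall and Bura (2004). In their setting $\mu/\nu\asymp\delta/h$, where $\delta$ is the time scale of transitions and $h$ is the bandwidth.

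### 4.2. Main theoretical results

**Theorem 4.1.** *For every $n$ and every chain in $\mathcal M_m$,*

$$
P(\tau\leqslant\hat\tau)\geqslant1-n^{-1}.\tag{4.1}
$$

*Moreover, there is a constant $C$, depending only on $q$, $m$ and either $\epsilon$ or $\mathcal K$, such that*

$$
P(\hat\tau\leqslant C\tau\log n)\geqslant1-n^{-1}\tag{4.2}
$$

*in each of the following cases:*

*(a) $m=1$, and every $p(k)$ lies in $\Delta_\epsilon$;*

*(b) $m\geqslant2$, every $p(k)$ lies in $\Delta_\epsilon$, and $\|p(k)-p(l)\|\leqslant\epsilon/2$ whenever $|k-l|\leqslant C\tau\log n$;*

*(c) $m\geqslant d(\mathcal K)$, and every $p(k)$ lies in $\mathcal K$.*

Case (b) places no smoothness condition on the transition matrices. The next theorem shows that neither the numbers of paths nor the logarithm can be reduced. In it, $\tilde\tau$ is any upper confidence bound for $\tau$, and $\mathcal J$ is any closed confidence interval for $\theta$, with $\sum w_k=1$. Both are functions of the $m$ observed paths and are honest at level $1-\alpha$ over $\mathcal M(G)$.

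**Theorem 4.2.** *(i) If $m=1$ and $G$ is not a line, then for every data set $\tilde\tau\geqslant n$, and $\mathcal J$ has length at least $(1-\alpha)/2$.*

*(ii) Let $G$ be complete, $q\geqslant3$ and $m<d(\mathcal K)$. There is a chain of independent variables, with every $p(k)\in\mathcal K$, for which $P(\tilde\tau\geqslant n)\geqslant1-\alpha$, although $\tau=1$.*

*(iii) Let $G$ be complete and $q\geqslant3$. For all sufficiently small $\epsilon$, $d(\Delta_\epsilon)=q$. If also $m<q$, $\alpha<\frac12$ and $\sum w_k^2\to0$, there is $c>0$ with the following property. For each large $n$, under some chain of independent variables with every $p(k)\in\Delta_\epsilon$, the length of $\mathcal J$ is at least $c$ with probability at least $c$.*

*(iv) For any connected $G$ and any $m$, there is $c>0$ such that $P(\tilde\tau>c\log n)\geqslant1-\alpha-o(1)$ when the $X_k$ are independent and uniform.*

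Once there are enough paths, honesty costs nothing to first order, relative to the normal interval with known variance.

**Theorem 4.3.** *For every $n$, every choice of weights and every chain in $\mathcal M_m$,*

$$
P(|\bar S-\theta|\leqslant H)\geqslant1-\alpha.\tag{4.3}
$$

*If Assumption 4.1 also holds, then*

$$
H=z_\alpha m^{-1/2}\sigma+o_p\{(\mu/\nu)^{1/2}\}.\tag{4.4}
$$

*If, in addition, $\sigma^2\nu/\mu$ is bounded away from zero, then $H/(z_\alpha m^{-1/2}\sigma)\to1$ in probability and the coverage converges to $1-\alpha$.*

**Theorem 4.4.** *Let $m=2$. For every chain in $\mathcal M$, and every estimator as in Section 2.3, with probability at least $1-2/n$,*

$$
\max_{i,j}\ \max_{0\leqslant r<n}|\hat{\mathcal E}_{ij}(r)-\mathcal E_{ij}(r)|\leqslant13\{\hat\tau(L+2\log q)/n\}^{1/2}.
$$

Under Hall and Bura's conditions the right-hand side is $O_p\{\delta^{1/2}(\log n)^{3/2}\}$. The second path is essential here, even for $q=2$. The law concentrated on the observed path is a limit of members of $\mathcal M(G)$, as the proof of Theorem 4.2 shows. From one path, therefore, any closed honest confidence set for the sequence $p(k)$ must contain the observed sequence of indicator vectors.

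**Theorem 4.5.** *(i) For every chain in $\mathcal M_1$, every $F$ satisfying (2.3) and every $x>0$,*

$$
P(|F-\mathrm EF|\geqslant xV^{1/2})\leqslant2e^{-x^2/2}.
$$

*(ii) If also $q=2$, then $\mathrm E\Gamma_i\leqslant\exp\{\lambda\sum_kp_i(k)\}$ for $i=0,1$ and every $\lambda>0$.*

Part (ii) and Markov's inequality give the bounds used in Section 3.

## 5. Technical arguments

Write $\operatorname{osc}g=\max g-\min g$. We use the standard facts that $\operatorname{osc}(P_{kl}g)\leqslant\kappa(k,l)\operatorname{osc}g$ and that $\kappa$ is submultiplicative. In particular,

$$
\kappa(k,l)\leqslant2^{-\lfloor(l-k)/\tau\rfloor}.\tag{5.1}
$$

We also use two published inequalities. If $F$ satisfies (2.3), then for any chain in $\mathcal M$,

$$
P\Big\{|F-\mathrm EF|>\Big(\tfrac92\tau x\sum_kc_k^2\Big)^{1/2}\Big\}\leqslant2e^{-x}\tag{5.2}
$$

(Paulin 2015; Corollary 2.11 of the arXiv version, with $\epsilon=\frac12$). If $M$ is a sum of $J$ martingale differences in a Euclidean space, each of norm at most $b$, then

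$$
P(\|M\|\geqslant x)\leqslant2\exp\{-x^2/(2Jb^2)\}\tag{5.3}
$$

(Pinelis 1994, Theorem 3.5).

For $\mathcal M_1$ we use the monotone coupling familiar from perfect simulation (Propp and Wilson 1996). At a given time start one copy of the process from each state, and let copies move independently until they meet and together afterwards. Jumps have size one, and independent copies almost surely never jump simultaneously. The order of the copies is therefore preserved, and so

$$
\text{once one copy has visited both }0\text{ and }q-1,\text{ all the copies have merged.}\tag{5.4}
$$

**Proof of Theorem 4.1.** *Step 1: reduction of (4.1) to one window.* For each pair $(r,J)$ with $rJ<\tau$, choose a non-random $k$ such that $\kappa(k,k+rJ)>\frac12$. There are at most $n^2$ pairs, and $4e^{-L}=n^{-3}$. It therefore suffices to prove that, for such a window,

$$
P\{D>2(JL)^{1/2}+6mL\}\leqslant4e^{-L}.\tag{5.5}
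$$

Let $\mathcal F_j$ be generated by all the observations up to index $k_j$.

*Step 2: one path.* Put $\kappa_j=\kappa(k_{j-1},k_j)$. By (5.4) and the coupling inequality, the conditional probability, given $\mathcal F_{j-1}$, that $j$ is counted in $D$ is at most $1-\kappa_j$. Also,

$$
\sum_j(1-\kappa_j)\leqslant-\log\prod_j\kappa_j\leqslant-\log\kappa(k_0,k_J)<\log2.
$$

Hence $\mathrm Ee^D\leqslant\prod_j\{1+(e-1)(1-\kappa_j)\}\leqslant2^{e-1}<4$, which gives (5.5).

*Step 3: two or more paths.* Let $\pi_j$ be the row of $P_{k_{j-1}k_j}$ indexed by $X^1_{k_{j-1}}$, and let $b_j$ be its smallest entry. Both are $\mathcal F_{j-1}$-measurable. We first show that $W=\sum_jb_j$ is small, however large $J$ may be.

There is an indicator function $g$ such that $g_j=P_{k_jk_J}g$ satisfies $\operatorname{osc}g_0>\frac12$. Since $g_0=P_{k_0k_j}g_j$, we have $\operatorname{osc}g_j>\frac12$ for every $j$. Keeping only the two states at which $g_j$ is largest and smallest, we obtain

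$$
\operatorname{var}\{g_j(X^1_{k_j})\mid\mathcal F_{j-1}\}\geqslant\tfrac12b_j(\operatorname{osc}g_j)^2\geqslant b_j/8.
$$

The sequence $g_j(X^1_{k_j})$ is a martingale with values in $[0,1]$, so its final value has conditional variance at most $\frac14$. By orthogonality of its increments,

$$
\mathrm E\Big(\sum_{l\geqslant j}b_l\Bigm|\mathcal F_{j-1}\Big)\leqslant2\qquad(1\leqslant j\leqslant J).
$$

We now use the moment argument of Khas'minskii (1959). Since $W^s\leqslant s!\sum_{j_1\leqslant\dots\leqslant j_s}b_{j_1}\cdots b_{j_s}$, summing out the last index repeatedly gives $\mathrm EW^s\leqslant s!\,2^s$. Thus $\mathrm Ee^{W/4}\leqslant2$, and

$$
P(W>4L)\leqslant2e^{-L}.\tag{5.6}
$$

When $A_j=1$, the conditional law of $Y_j$ is $\pi_j^{\otimes m}$. Put $\bar N=\sum_jA_j\pi_j^{\otimes m}$. Then $N-\bar N$ is a sum of $J$ martingale differences of norm at most $\sqrt2$, and (5.3) gives

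$$
P\{\|N-\bar N\|>2(JL)^{1/2}\}\leqslant2e^{-L}.\tag{5.7}
$$

Moving the smallest mass of $\pi_j$ to another state produces $\tilde\pi_j\in\partial\Delta$ with $\|\pi_j-\tilde\pi_j\|=\sqrt2\,b_j$. Changing one tensor factor at a time shows that $\|\pi_j^{\otimes m}-\tilde\pi_j^{\otimes m}\|\leqslant\sqrt2\,mb_j$. As $\sum_jA_j\tilde\pi_j^{\otimes m}\in\mathcal C$,

$$
D\leqslant\|N-\bar N\|+\sqrt2\,mW.
$$

Since $4\sqrt2<6$, (5.6) and (5.7) imply (5.5). This proves (4.1).

*Step 4: proof of (4.2).* Take $r=2\rho\tau$ and $J=\lceil C_1L\rceil$, where the integer $\rho$ and then $C_1$ will be chosen as large constants. Since $L\leqslant5\log n$, we have $rJ\leqslant C\tau\log n$ for a suitable $C$. If $rJ\geqslant n$ there is nothing to prove. Otherwise fix $k\leqslant n-rJ$. By (5.1), every row of a transition matrix spanning at least $\rho\tau$ indices is within $2^{-\rho}$, in total variation, of the state probability vector at its final index.

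In case (a), take $2^{-\rho}\leqslant\epsilon/2$. Given $\mathcal F_{j-1}$, the path is in state $0$ at $k_{j-1}+\rho\tau$ and in state $q-1$ at $k_j$ with probability at least $\epsilon^2/4$. By the Azuma–Hoeffding inequality, $D\geqslant J\epsilon^2/4-(JL)^{1/2}$ with probability at least $1-e^{-L}$.

In case (b), the polynomial $\epsilon^2-\|p-p(k)\|^2$ is non-positive on $\partial\Delta$ and is at least $3\epsilon^2/4$ at each $p(k_j)$. In case (c), use a fixed polynomial from the definition of $d(\mathcal K)$. In either case, multiply its monomials by powers of $\sum_ip_i$ to write it, on $\Delta$, as a linear function of $p^{\otimes m}$ with bounded coefficients. After normalization we obtain a unit vector $a$ such that

$$
\langle a,\cdot\rangle\leqslant0\text{ on }\mathcal C,\qquad\langle a,p(k_j)^{\otimes m}\rangle\geqslant2c\quad(1\leqslant j\leqslant J).
$$

The constant $c>0$ depends only on $q$, $m$ and either $\epsilon$ or $\mathcal K$. It follows that $D\geqslant\langle a,N\rangle=\sum_jA_ja(Y_j)$.

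Note that $\sum_ip_i^m\geqslant q^{1-m}$ on $\Delta$. For large enough $\rho$, therefore,

$$
\langle a,\pi_j^{\otimes m}\rangle\geqslant c,\qquad P(A_{j+1}=1\mid\mathcal F_{j-1})\geqslant\tfrac12q^{1-m}.
$$

Apply the Azuma–Hoeffding inequality to $\sum_jA_ja(Y_j)$ and to $\sum_{j\geqslant2}A_j$. With probability at least $1-2e^{-L}$,

$$
D\geqslant c\{\tfrac12q^{1-m}(J-1)-(JL)^{1/2}\}-(2JL)^{1/2}.
$$

In all three cases the lower bound exceeds the threshold in (2.1) when $C_1$ is large. A union bound over $k$ completes the proof. □

**Proof of Theorem 4.2.** Call a chain *attainable* if its initial law and transition matrices are limits of those of chains in $\mathcal M(G)$. The sample space is finite, $\theta$ is continuous in the chain, and $\mathcal J$ is closed. Hence $\mathcal J$ has coverage at least $1-\alpha$ under every attainable chain. If an attainable chain has $\kappa(k,k+r)=1$ for some $k$, its approximants eventually have $\tau>r$, so $P(\tilde\tau\geqslant r+1)\geqslant1-\alpha$ under it.

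Consider the matrix that sends one state to a neighbour in $G$ with a prescribed probability, and fixes all other states. By switching on one jump rate at a time, we see that any finite product of such matrices can serve as a step of an attainable chain.

*(i)* Place two labelled tokens on distinct vertices of $G$. We claim that they can be moved to any other ordered pair of distinct vertices, one move at a time, without meeting. They can be brought to the ends of some edge, and can pass from an edge $\{a,b\}$ to an incident edge $\{b,c\}$ by the moves $b\to c$, $a\to b$. Moves are reversible, so all unordered pairs can be reached.

Since $G$ is not a line, it contains a cycle or a vertex with three neighbours. On a cycle, adjacent tokens can be exchanged by sending one the long way round. At a vertex with three neighbours, tokens on two of those neighbours can be exchanged by parking one on the third. This proves the claim.

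Consequently, if $x$ and $y$ are sequences with $x_k\neq y_k$ for all $k$, the chain that follows $x$ with probability $1-u$ and $y$ with probability $u$ is attainable, with $\kappa(1,n)=1$. Taking $u=0$ gives $\tilde\tau(x)\geqslant n$.

Write $S(x)=\sum_kw_kI(x_k=i)$. If $u<1-\alpha$, then $x$ has probability greater than $\alpha$, so $\mathcal J(x)$ must contain $(1-u)S(x)+uS(y)$. By closedness this also holds for $u=1-\alpha$. As $q\geqslant3$, we may choose $y$ never to equal $i$, or to equal $i$ exactly when $x$ does not. Thus $\mathcal J(x)$ contains

$$
S(x),\qquad\alpha S(x),\qquad\alpha S(x)+(1-\alpha)\{1-S(x)\}.
$$

Its length is at least $(1-\alpha)\max\{|S(x)|,|1-S(x)|\}\geqslant(1-\alpha)/2$.

*(ii)* We use priors with matching moments, as in Lepski *et al.* (1999). The convex hulls of $\{p^{\otimes m}:p\in\mathcal K\}$ and $\{p^{\otimes m}:p\in\partial\Delta\}$ are compact. If they were disjoint, a separating hyperplane would give $d(\mathcal K)\leqslant m$. Hence there are probability measures $\Pi_1$ on $\mathcal K$ and $\Pi_0$ on $\partial\Delta$ with

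$$
\int p^{\otimes m}\,\mathrm d\Pi_1=\int p^{\otimes m}\,\mathrm d\Pi_0.\tag{5.8}
$$

Draw $\xi_1,\dots,\xi_n$ independently from either measure. Given these, let all the $X^a_k$ be independent, with laws $\xi_k$. By (5.8), both choices give the data the same unconditional law $\mathbf P$.

In the case of $\Pi_0$, choose a state $y_k$ with $\xi_k(y_k)=0$ for each $k$. Consider the chain that follows $y$ with probability $u$, and otherwise has independent coordinates with laws $\xi_k$. It is attainable, with $\kappa(1,n)=1$. Indeed, to pass from $k$ to $k+1$, first merge all states other than $y_k$ into one. Next move the two resulting tokens, without meeting, so that the one at $y_k$ reaches $y_{k+1}$. Finally disperse the other according to $\xi_{k+1}$, which avoids $y_{k+1}$.

Taking $u=0$ and averaging gives $\mathbf P(\tilde\tau\geqslant n)\geqslant1-\alpha$. The representation of $\mathbf P$ through $\Pi_1$ now supplies the required chain.

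*(iii)* Let $\Pi$ be a mixture, with positive weights, of the uniform distributions on the $q$ facets of $\Delta$, giving weight $\frac34$ to $\{p_i=0\}$. Let $\Pi_1$ be its image under $p\mapsto(1-q\epsilon)p+\epsilon(1,\dots,1)$. Then $\Pi_1$ is supported on $\Delta_\epsilon$.

A polynomial on the affine hull of $\Delta$ that vanishes on all the facets is divisible by $\prod_jp_j$. Hence $\int fg\,\mathrm d\Pi$ is an inner product on the polynomial functions on $\Delta$ of degree less than $q$. There is therefore such a polynomial $g_\epsilon$ with $\int fg_\epsilon\,\mathrm d\Pi=\int f\,\mathrm d\Pi_1$ for all $f$ in this space, and $g_\epsilon\to1$ uniformly as $\epsilon\to0$.

For small $\epsilon$, the measure $\mathrm d\Pi_0=g_\epsilon\,\mathrm d\Pi$ is a probability measure on $\partial\Delta$ satisfying (5.8) for all $m<q$. Thus $d(\Delta_\epsilon)=q$. Also, for small $\epsilon$,

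$$
a\equiv\Pi_0(p_i=0)>b\equiv\int p_i\,\mathrm d\Pi_0=\int p_i\,\mathrm d\Pi_1.
$$

Use the constructions of (ii), with $y_k=i$ whenever $\xi_k(i)=0$. Choose $u>0$ so that $\alpha+\alpha(1-u)^{-m}<1$. By Chebyshev's inequality, $\theta\to b$ in prior probability under $\Pi_1$, and $\theta\to b'=b+u(a-b)$ under $\Pi_0$. In the latter case the law of the data is at least $(1-u)^m\mathbf P$.

Put $\eta=(b'-b)/3$. Under $\mathbf P$, the interval misses $[b-\eta,b+\eta]$ with probability at most $\alpha+o(1)$. It misses $[b'-\eta,b'+\eta]$ with probability at most $\alpha(1-u)^{-m}+o(1)$. With probability bounded away from zero it meets both, and so has length at least $\eta$. The representation through $\Pi_1$ again supplies the required chain.

*(iv)* Put $r=\lfloor\log n/(2m\log q)\rfloor$, and take $\lfloor n/(r+1)\rfloor$ disjoint stretches of $r+1$ consecutive indices. Modify the independent uniform chain by holding it constant on one stretch. The result is attainable, with $\kappa=1$ across that stretch, so under it $P(\tilde\tau\geqslant r+1)\geqslant1-\alpha$.

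Choose the stretch uniformly at random. The likelihood ratio of this mixture to the unmodified law is an average of $\lfloor n/(r+1)\rfloor$ independent variables, each with mean 1 and variance at most $q^{mr}\leqslant n^{1/2}$. The total variation distance between the two laws therefore tends to zero. □

**Proof of Theorem 4.3.** *Step 1: the variance bound.* The covariance of $I(X_k=i)$ and $I(X_l=i)$ is at most $\kappa(k,l)/4$ in absolute value. By (5.1), the weighted absolute covariances of all pairs $k<l$ straddling a given block boundary sum to at most

$$
\tfrac14\omega^2\sum_{s\geqslant1}s\,2^{-\lfloor s/\tau\rfloor}\leqslant\omega^2\tau^2.
$$

At most $\nu/R$ boundaries fall among the $\nu$ indices. Put $\beta_R=\sum_j(\mathrm EB_{2j-1}-\mathrm EB_{2j})^2$. Both $\sigma^2$ and $\mathrm EQ_R-\beta_R$ are then within $2\nu\omega^2\tau^2/R$ of $\sum_j\operatorname{var}B_j$.

The statistic $Q_R$ satisfies (2.3), with $c_k=4R\omega^2$ on the $\nu$ indices and $c_k=0$ elsewhere. By (5.2), with probability at least $1-2ne^{-L}\geqslant1-1/n$,

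$$
|Q_R-\beta_R-\sigma^2|\leqslant e_R(\tau)\qquad\text{for all }1\leqslant R\leqslant n.\tag{5.9}
$$

Since $\beta_R\geqslant0$, (5.9) and $\tau\leqslant\hat\tau$ together imply $\sigma\leqslant\hat\sigma$.

*Step 2: normal approximation.* Let $\phi$ and its first two derivatives be bounded, and let $\phi''$ have Lipschitz constant $\Lambda$. We show that

$$
|\mathrm E\phi(\bar S-\theta)-\mathrm E\phi(m^{-1/2}\sigma Z)|\leqslant9\Lambda(\nu+\tau)\tau^2\omega^3.\tag{5.10}
$$

It suffices to treat $m=1$, since the independent variables $S_a$ can then be replaced by normal variables one at a time, at a cost of $m^{-3}$ times the bound for each. We apply Lindeberg's method to a martingale decomposition of the kind used by Sethuraman and Varadhan (2005).

Split the $\nu$ indices into $\lceil\nu/\tau\rceil$ blocks of length $\tau$, the last possibly shorter. Let $\mathcal G_b$ be generated by the path up to the end of block $b$, with $\mathcal G_0$ trivial, and put $M_b=\mathrm E(S_1-\theta\mid\mathcal G_b)$. A block sum has range at most $\tau\omega$. By (5.1), the conditional mean of all later terms has oscillation at most $2\tau\omega$. Given $\mathcal G_{b-1}$, therefore, $M_b-M_{b-1}$ lies in an interval of length $u=3\tau\omega$.

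Its conditional variance $v_b$ lies in $[0,u^2/4]$, and for $b\geqslant2$ depends only on the state at the end of block $b-1$. Hence

$$
|\mathrm E(v_b\mid\mathcal G_a)-\mathrm Ev_b|\leqslant2^{-(b-1-a)}u^2/4\qquad(1\leqslant a<b).\tag{5.11}
$$

Put $\phi_b(x)=\mathrm E\phi\{x+(\sum_{a>b}\mathrm Ev_a)^{1/2}Z\}$. Taylor expansion about $M_{b-1}$, with $\mathrm E|Z|^3<1.6$, gives

$$
\Big|\mathrm E\phi_b(M_b)-\mathrm E\phi_{b-1}(M_{b-1})-\tfrac12\mathrm E\{\phi_b''(M_{b-1})(v_b-\mathrm Ev_b)\}\Big|\leqslant\frac\Lambda6\Big(\frac{u^3}4+\frac{1.6u^3}8\Big)\leqslant\frac{\Lambda u^3}{12}.
$$

Now write

$$
\phi_b''(M_{b-1})=\phi_b''(0)+\sum_{a=1}^{b-1}\{\phi_b''(M_a)-\phi_b''(M_{a-1})\}.
$$

The $a$th summand is $\mathcal G_a$-measurable and bounded by $\Lambda u$. By (5.11), the term involving $v_b-\mathrm Ev_b$ is at most $\Lambda u^3/4$ in absolute value. Each block thus contributes at most $\Lambda u^3/3=9\Lambda\tau^3\omega^3$. Summation over blocks proves (5.10).

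*Step 3: coverage.* Assume $\alpha'>0$. Put $x_0=z_{\alpha'}m^{-1/2}\sigma$ and $s=9\omega\{(\nu+\tau)\tau^2L/\alpha\}^{1/3}$. Let $\phi(x)$ equal $0$ for $|x|\leqslant x_0$, equal $1$ for $|x|\geqslant x_0+s$, and equal $10t^3-15t^4+6t^5$ in between, where $t=(|x|-x_0)/s$. We may take $\Lambda=60/s^3$, and (5.10) gives

$$
P(|\bar S-\theta|>x_0+s)\leqslant\alpha'+\alpha/L.
$$

By (4.1) and Step 1, $H\geqslant x_0+s$ with probability at least $1-2/n$. This proves (4.3).

*Step 4: length.* Under Assumption 4.1, case (a) or (b) of Theorem 4.1 applies for large $n$. With probability tending to one, (5.9) holds and $\tau\leqslant\hat\tau=O(\mu\log^2n)$. We work on this event and take $R=\lfloor\mu n^\gamma\rfloor$.

There are $O(\nu/R)$ pairs of blocks that contribute to $\beta_R$. For a pair contained in $\{1,\dots,n\}$, the difference of means is $O(Rn^{-\gamma}/\nu)$. At most one contributing pair extends beyond $n$, and for it the difference is $O(R/\nu)$. Consequently

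$$
\beta_R=O\Big(\frac\mu\nu\,n^{-\gamma}\Big),\qquad e_R(\hat\tau)=O\Big\{\frac\mu\nu\big(n^{-\gamma}\log^4n+n^{-\gamma/2}\log^{3/2}n\big)\Big\}.
$$

Thus $\sigma^2\leqslant\hat\sigma^2\leqslant\sigma^2+\beta_R+2e_R(\hat\tau)=\sigma^2+o(\mu/\nu)$. The second term of (2.2) is $O\{(\mu/\nu)^{2/3}\log^{5/3}n\}$, which is $o\{(\mu/\nu)^{1/2}\}$. Finally, $z_{\alpha'}-z_\alpha=O(1/\log n)$, while $\sigma^2=O(\nu\tau\omega^2)=O(\mu\nu^{-1}\log n)$. These estimates prove (4.4).

If $\sigma^2\nu/\mu$ is bounded away from zero, then $(\nu+\tau)\tau^2\omega^3/\sigma^3\to0$. By (5.10), $m^{1/2}(\bar S-\theta)/\sigma$ is asymptotically standard normal, and the last assertions follow from (4.4). □

**Proof of Theorem 4.4.** Fix $i,j,r$ and write $p_k=p_{ij}(k,k+r)$. Then

$$
\hat{\mathcal E}_{ij}(r)-\mathcal E_{ij}(r)=\frac1n\sum_k(I^1_k-2\hat p_k)(I^2_k-p_k)+\frac1n\sum_kp_k(I^1_k-p_k).
$$

Each observation enters at most two of the indicators. Given $X^1$, the first term has mean zero and, as a function of $X^2$, satisfies (2.3) with $c_k=4/n$. The second has mean zero and satisfies (2.3) with $c_k=2/n$.

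Apply (5.2) to each, with $x=L+2\log q$. The two bounds sum to $6(9\tau x/2n)^{1/2}<13(\tau x/n)^{1/2}$. The probability that either fails for some $i,j,r$ is at most $4nq^2e^{-x}=n^{-2}$. Now use (4.1). □

**Proof of Theorem 4.5.** *(i)* We use path switching (Karlin and McGregor 1959), applied to regions of disagreement as in van den Berg (1993). Let $X'$ be an independent copy of the continuous-time process $X$ on $[T_1,T_n]$. Almost surely the two have finitely many jumps and no common jump time. They therefore disagree on finitely many maximal intervals $\mathcal D_1,\mathcal D_2,\dots$, and on each of these $X-X'$ has constant sign.

The joint density of the two paths, relative to Lebesgue measure for the jump times and counting measure for everything else, is a product of initial probabilities, jump rates and exponentials of integrated exit rates. It is unchanged if the paths are exchanged on any one $\mathcal D_j$. Given the process of unordered pairs $\{X(t),X'(t)\}$, the signs are therefore independent and uniform.

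Put $U=F(X)-F(X')$, $C_j=\sum_{k:T_k\in\mathcal D_j}c_k$ and $V_0=\sum_jC_j^2$. Reversing all the signs changes $U$ to $-U$, so $U$ has conditional mean zero. Reversing the $j$th sign changes $U$ by at most $2C_j$. The bounded differences inequality for independent signs shows that the conditional mean of $e^{tU}$ is at most $\exp(t^2V_0/2)$, for all real $t$.

On each $\mathcal D_j$ the path $X$ avoids $0$ or avoids $q-1$. Hence $V_0\leqslant V$, where $V$ is computed from $X$ alone. Also $U=0$ when $V_0=0$. Since $\cosh$ increases with the absolute value of its argument,

$$
\mathrm E\cosh(xU/V^{1/2})\leqslant\mathrm E\cosh(xU/V_0^{1/2})\leqslant e^{x^2/2},
$$

with $0/0$ read as $0$. Jensen's inequality, applied conditionally on $X$, allows us to replace $U$ by $F-\mathrm EF$ on the left. By Markov's inequality, the required probability is at most $e^{x^2/2}/\cosh(x^2)\leqslant2e^{-x^2/2}$.

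*(ii)* Expanding the product shows that $\Gamma_i$ is the sum of $\lambda^s$ over all sets $\{k_1<\dots<k_s\}$ of indices lying in distinct runs of state $i$, including the empty set.

Suppose $X_k=i$, and let $l>k$. Start the coalescing copies at time $T_k$, and select one of them independently according to $p(k)$. By (5.4), if the copy from $i$ visits the other state and is in state $i$ at $T_l$, the selected copy is also in state $i$ at $T_l$. So, given the past up to $k$, the probability that $l$ lies in a later run of state $i$ is at most $p_i(l)$. By successive conditioning, each set occurs with probability at most $\prod_jp_i(k_j)$. Therefore $\mathrm E\Gamma_i\leqslant\prod_k\{1+\lambda p_i(k)\}$, which implies the result. □

## Appendix: Verification of Assumption 4.1 for local linear estimators

In this appendix probabilities are written as functions of time. Hall and Bura (2004) take the $T_k$ to be order statistics from a continuous, positive density on $[0,1]$. Their kernel $K$ is a compactly supported density, Hölder continuous with some exponent $\zeta\in(0,1]$. For some $\epsilon_0>0$ they assume

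$$
n\delta\to\infty,\qquad\delta=O(n^{-\epsilon_0}),\qquad h^2/\delta+\delta^{1-\epsilon_0}/h\to0.
$$

After a burn-in period whose length tends to zero, the state probabilities are bounded away from zero, and

$$
|p_i(t_1)-p_i(t_2)|\leqslant C\delta^{-1}\max(|t_1-t_2|,\delta|\log\delta|)^2,\tag{A.1}
$$

$$
|p_{ij}(t_1,t_2)-p_i(t_1)p_j(t_2)|\leqslant C\exp(-c|t_1-t_2|/\delta).\tag{A.2}
$$

Discard the $o_p(n)$ observations in the burn-in period, fix $t\in(0,1)$, and take $\mu=n\delta$. By binomial tail bounds, with probability tending to one, every remaining time interval of length $a\geqslant C_1n^{-1}\log n$ contains between $c_2na$ and $C_2na$ design points. By (A.2) and the lower bound on the state probabilities, the Dobrushin coefficient is at most $\frac12$ across a sufficiently large multiple of $\delta$. Hence $\tau=O(n\delta+\log n)$, which gives part (i) of Assumption 4.1.

The local linear weights at $t$ are

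$$
w_k=\frac{K(u_k)(A_2-A_1u_k)}{nh(A_0A_2-A_1^2)},\qquad u_k=\frac{t-T_k}h,\qquad A_j=\frac1{nh}\sum_kK(u_k)u_k^j.
$$

By the law of large numbers, the $A_j$ converge in probability to finite limits, and $A_0A_2-A_1^2$ has a positive limit. With probability tending to one, we may therefore take $\nu\asymp nh$ and have $\omega=O(1/\nu)$. Moreover $\nu/\mu\asymp h/\delta$, which exceeds a positive power of $n$. This gives part (ii), for small $\gamma$.

If $|k-l|\leqslant\mu n^\gamma$, then $|T_k-T_l|=O(\delta n^\gamma)$. By (A.1) and Hölder continuity,

$$
\|p(T_k)-p(T_l)\|=O(\delta n^{2\gamma}),\qquad\nu|w_k-w_l|=O\{(\delta n^\gamma/h)^\zeta\}.
$$

Both are $O(n^{-\gamma})$ for small $\gamma$, which gives part (iii). Thus Assumption 4.1 holds, with fixed constants, on a set of designs whose probability tends to one.

Finally, (A.1) gives $\theta-p_i(t)=O(h^2/\delta)$. Suppose that the chain lies in $\mathcal M_m$, that $h=o(\delta^{3/5})$, and that $\sigma^2h/\delta$ is bounded away from zero. Then the bias is $o(\sigma)$, and the interval of Theorem 4.3 also has limiting coverage $1-\alpha$ for $p_i(t)$ itself.
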